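# Optimal regret of eigenvalue shrinkage for arbitrary signal matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue shrinkage denoises a symmetric matrix by keeping the eigenvectors of the observation and correcting its eigenvalues. Its usual benchmark is the oracle that chooses the corrected eigenvalues with full knowledge of the signal. Existing comparisons with this oracle are asymptotic, or require a bounded signal and hold in the bulk of the spectrum. We determine the finite-size price of not being the oracle, up to logarithms and with no assumption on the signal. For every $n\times n$ signal in Gaussian noise of level $\sigma$, the additive form of Stein's isotonic rule, which has no tuning parameter, exceeds the oracle risk by at most $C\sigma^2 n\log^2 n$. No estimator can guarantee less than $\sigma^2n$. We also prove that the oracle risk divided by $\sigma^2$ is monotone in $\sigma$, which gives a sharp bound on it in every dimension.

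## 1 Introduction

A standard way to denoise a large matrix is to modify its spectrum and leave its eigenvectors alone. Such *rotationally invariant estimators* are used for covariance matrices (Ledoit and Péché, 2011), for low-rank signals (Gavish and Donoho, 2017) and for signals of extensive rank (Bun et al., 2016). They also enter the analysis of matrix sensing and of wide quadratic networks (Xu et al., 2025). The best corrected eigenvalues depend on the unknown signal and define an *oracle*. As the dimension grows, the oracle can be imitated from the data alone, by subtracting from each eigenvalue a smoothed Hilbert transform of the observed spectrum.

The known guarantees, however, rely on the signal having a limiting spectral distribution, or on local laws that need a bounded signal and a regular part of the spectrum. They do not say how much is lost on a given matrix of a given size, whose spectrum may combine spikes, clusters and widely different scales. They also do not cover the oldest rule of this kind. Stein (1975, 1986) used the Hilbert transform with no smoothing, and then repaired the order of the eigenvalues by isotonic regression. His rule does well in simulations (Lin and Perlman, 1985), but the isotonic step has been an obstacle to its analysis (Rajaratnam and Vincenzi, 2016; Ledoit and Wolf, 2022).

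We address both questions in the additive Gaussian model. We show that Stein's rule is within $C\sigma^2n\log^2n$ of the oracle for every signal, and that this is optimal up to the logarithms. For comparison, the oracle risk is of order $\sigma^2n^2$ in the extensive-rank regime. Section 2 defines the estimators. Section 3 states the results and compares them with earlier work. Section 4 proves Theorem 1, and Section 5 lists open questions.

## 2 Eigenvalue shrinkage for matrix denoising

Let $n\ge2$ and let $\mathsf S_n$ be the space of real symmetric $n\times n$ matrices, of dimension $N=n(n+1)/2$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|$ for the Euclidean norm or the modulus. The letter $C$ denotes a numerical constant that may change between occurrences.

We observe
$$Y=X+\sigma Z, \tag{1}$$
where $X\in\mathsf S_n$ is unknown and $Z$ is a standard Gaussian vector of $(\mathsf S_n,\|\cdot\|)$. Thus $Z$ has variance $1$ on the diagonal and $1/2$ off it. Almost surely $Y=\sum_iy_iu_iu_i^\top$, with orthonormal eigenvectors $u_i$ and with $y$ in the open cone $\mathsf W=\{y_1>\dots>y_n\}$. Let $\mathsf K$ be the closure of $\mathsf W$.

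Set $\xi_i=u_i^\top Xu_i$ and $X^\star=\sum_i\xi_iu_iu_i^\top$. For every $v\in\mathbb R^n$,
$$\textstyle\|\sum_iv_iu_iu_i^\top-X\|^2=\|X^\star-X\|^2+|v-\xi|^2. \tag{2}$$
Hence $X^\star$ is the best matrix with the eigenvectors of $Y$. We define the *oracle risk*, and the *regret* of an estimator $\tilde X$, by
$$\mathcal R(X,\sigma)=\mathbb E\|X^\star-X\|^2,\qquad \mathrm{Reg}(\tilde X;X,\sigma)=\mathbb E\|\tilde X-X\|^2-\mathcal R(X,\sigma).$$

An estimator is *equivariant* if $\tilde X(OYO^\top)=O\tilde X(Y)O^\top$ for all orthogonal $O$. Taking $O$ diagonal shows that $\tilde X(\mathrm{diag}\,y)$ is then diagonal. So an equivariant estimator has the form $\sum_iv_i(y)u_iu_i^\top$, and by (2) its regret is $\mathbb E|v(y)-\xi|^2\ge0$.

In model (1), Stein's rule reads
$$\zeta_i=y_i-\sigma^2\sum_{j\ne i}\frac1{y_i-y_j},\qquad \hat\xi=\operatorname*{argmin}_{v\in\mathsf K}|v-\zeta|,\qquad \hat X=\sum_i\hat\xi_iu_iu_i^\top. \tag{3}$$
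It costs one eigendecomposition and $O(n^2)$ further operations. Table 1 collects the vectors used below.

| Description | Definition | Computable from $Y$ and $\sigma$ |
|---|---|---|
| Observed eigenvalues | $y$ | yes |
| Raw Stein values | $\zeta$ in (3) | yes |
| Isotonic Stein values | $\hat\xi$ in (3) | yes |
| Oracle values | $\xi_i=u_i^\top Xu_i$ | no |
| Conditional oracle values | $\bar\xi=\mathbb E[\xi\mid y]$ | no |

*Table 1: Sequences of eigenvalues.*

## 3 Main results

Our single assumption concerns the noise.

**A1.** *The observation follows (1), and $\sigma>0$ is known.*

The matrix $X$ is arbitrary. Its norm, rank and eigenvalue gaps may depend on $n$ and $\sigma$ in any way.

### 3.1 Regret bounds

**Theorem 1.** *Assume A1. There is a numerical constant $C$ such that for all $n\ge2$, $\sigma>0$ and $X\in\mathsf S_n$, the estimator (3) satisfies*
$$\mathbb E\|\hat X-X\|^2\le\mathcal R(X,\sigma)+C\sigma^2n\log^2n .$$

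Equivalently, $\mathbb E|\hat\xi-\xi|^2\le C\sigma^2n\log^2n$. The oracle may move eigenvalues by a distance of order $\sigma\sqrt n$, and Stein's rule reproduces these moves with root mean square error $O(\sigma\log n)$.

*Outline of the proof.* The full argument is in Section 4. Take $\sigma=1$. The vector $\omega=\zeta-\bar\xi$ is the negative score of the joint density of the eigenvalues. We first show that
$$\mathbb E|\hat\xi-\xi|^2\le n+\mathbb E[\langle\omega,\hat\xi-y\rangle_+]. \tag{4}$$
The conditional variance of $\xi$ cancels exactly in this step, so no estimate on eigenvectors is needed. The inner product is an integral of partial sums of $\omega$. We bound each partial sum in terms of how crowded the spectrum is at its two ends. Finally, a deterministic argument shows that $\hat\xi$ can jump only where the spectrum is not too crowded. ∎

Since equivariant estimators have non-negative regret, we obtain the following.

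**Corollary 2.** *Assume A1.*

*(a) At every $X$, the risk of $\hat X$ exceeds that of any equivariant estimator by at most $C\sigma^2n\log^2n$. This includes estimators that are given the eigenvalues of $X$.*

*(b) If $X$ is drawn, independently of $Z$, from an orthogonally invariant prior with finite second moment, then $\mathbb E\|\hat X-\mathbb E[X\mid Y]\|^2\le C\sigma^2n\log^2n$.*

For (b), note that the posterior mean is equivariant and that the left-hand side is the excess Bayes risk of $\hat X$.

The order $\sigma^2n$ is necessary, both in the worst case and at individual signals.

**Proposition 3.** *Assume A1.*

*(a) Every estimator $\tilde X$ satisfies $\sup_X\mathrm{Reg}(\tilde X;X,\sigma)\ge\sigma^2n$.*

*(b) If $\|X\|_{\rm op}\le B\sigma\sqrt n$ with $B\ge1$, then every equivariant estimator satisfies*
$$\mathrm{Reg}(\tilde X;X,\sigma)\ge\frac{\sigma^2n}{10B^4}\Big(\frac{\mathcal R(X,\sigma)}{\sigma^2n^2}\Big)^2 .$$

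The proof is in Appendix C. The minimax regret therefore lies between $\sigma^2n$ and $C\sigma^2n\log^2n$. Part (b) covers the extensive-rank regime, where $B$ and $\mathcal R/(\sigma^2n^2)$ are of order one. At each such signal, knowing the eigenvalues of $X$ improves on the regret of Stein's rule by a factor $O(\log^2n)$ at most.

### 3.2 Monotonicity of the oracle risk and structured signals

We next bound the benchmark itself. Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $X$, and let
$$\mathrm d(X)=\#\{i<j:\theta_i\ne\theta_j\}.$$
This is the dimension of the orbit $\{OXO^\top:O\text{ orthogonal}\}$.

**Theorem 4.** *For every $X\in\mathsf S_n$, the function $\sigma\mapsto\mathcal R(X,\sigma)/\sigma^2$ is non-increasing on $(0,\infty)$ and tends to $\mathrm d(X)$ as $\sigma\to0$. In particular, $\mathcal R(X,\sigma)\le\sigma^2\mathrm d(X)$ for all $\sigma>0$.*

The proof is in Appendix B. The value $\sigma^2\mathrm d(X)$ is what first-order perturbation theory predicts when the distinct eigenvalues are far apart. Theorem 4 says that it is an upper bound with no gap condition.

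**Corollary 5.** *Assume A1. For every $X\in\mathsf S_n$, $\mathbb E\|\hat X-X\|^2\le\sigma^2(\mathrm d(X)+Cn\log^2n)$.*

One estimator thus adapts, with leading constant one, to every pattern of multiplicities. For example, $\mathrm d(X)\le rn-r(r+1)/2$ if $X$ is a rank-$r$ perturbation of a multiple of the identity, and $\mathrm d(X)=r(n-r)$ if $X$ is a nonzero multiple of a rank-$r$ projector.

Assumption A1 holds by design when a covariance matrix is released by the Gaussian mechanism of differential privacy (Dwork et al., 2014) with orthogonally invariant noise. Then $\hat X$ is a post-processing of $Y$ and has no privacy cost. By Theorem 1, it competes with any choice of eigenvalues for the released eigenvectors, including separately privatized ones as in Dong et al. (2022).

### 3.3 Related works

Ledoit and Péché (2011) computed the limit of the oracle for sample covariance matrices, and Bun et al. (2016) derived the formula for additive noise. Rigorous asymptotic results in the additive model include Lolas and Ying (2021) and Pourkamali et al. (2024); see He et al. (2026) for non-Gaussian noise. Matching the limiting risk corresponds to regret $o(\sigma^2n^2)$ in our normalization.

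The closest quantitative results come from local laws. For deformed Wigner matrices with $\|X\|_{\rm op}=O(\sigma\sqrt n)$, Cipolloni et al. (2023) show that the $\xi_i$ in the bulk are within $\sigma n^{\delta}$ of deterministic values that depend on $X$, for any $\delta>0$. Lin and Pan (2024) obtain rates for sample covariance matrices under regularity conditions on the population spectrum. Theorem 1 controls an average over the indices, where local laws control each one. On the other hand, it covers the whole spectrum and every $X$, loses only logarithms, and concerns an estimator computed from the data. We know of no earlier regret bound of order $\sigma^2n^{1+o(1)}$ that is uniform in $X$.

Another approach is sample splitting (Lam, 2016), which Bartz (2016) combines with isotonic regression. Its analogue in (1) takes eigenvectors from $Y+\tau\sigma Z'$ and estimates their coefficients from the independent matrix $Y-\sigma Z'/\tau$. Theorem 4 bounds its regret by $\sigma^2(\tau^2n^2/2+n+n/\tau^2)$, which is of order $\sigma^2n^{3/2}$ for the best $\tau$.

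For low-rank rectangular matrices, Donoho and Gavish (2014) show that the worst signal for singular value soft thresholding is infinitely strong. They also prove a minimax lower bound close to the parameter count, which Romanov and Gavish (2018) conjecture to be asymptotically tight. Theorem 4 identifies the same worst case for the oracle in the symmetric model.

Several known ideas enter the proofs. Haff (1991) relates Stein's covariance rule to formal Bayes rules. Koenker and Mizera (2014) use the monotonicity of Gaussian Bayes rules as a shape constraint. Inequality (4) is a relative of the risk bound of Meyer and Woodroofe (2000) for isotonic regression with independent Gaussian errors, and we use the switch relation of Groeneboom (1985). We rely on the expression of the log-Hessian of a Gaussian convolution as a posterior covariance (Hatsell and Nolte, 1971; see De Bortoli, 2022, Lemma C.2, for compactly supported measures). Finally, symmetric matrices with a double eigenvalue form a minimal variety (Kozhasov, 2021), and the computation in Appendix B is a form of the monotonicity formula of Huisken (1990) for that variety.

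## 4 Proof of Theorem 1

All risks scale by $\sigma^2$ when $(X,\sigma)$ is replaced by $(X/\sigma,1)$, so we take $\sigma=1$. We prove (4) in Section 4.1 and bound the partial sums of $\omega$ in Section 4.2. Section 4.3 contains the deterministic argument, and Section 4.4 combines the three.

### 4.1 Control of the regret by $\langle\omega,\hat\xi-y\rangle$

For an orthogonal matrix $U$ with columns $u_i$, let $\xi(U)=(u_i^\top Xu_i)_{i\le n}$. With $\mathrm dU$ the Haar probability measure, define for $y\in\mathbb R^n$
$$\mathcal J(y)=\prod_{i<j}(y_i-y_j),\qquad\Psi(y)=\log\int\exp\langle y,\xi(U)\rangle\,\mathrm dU .$$
We choose the signs of the eigenvectors of $Y$ uniformly at random.

**Lemma 6.** *The vector $y$ has density $p(y)\propto\mathcal J(y)\exp[\Psi(y)-|y|^2/2]$ on $\mathsf W$. Given $y$, the eigenvector matrix $U$ has density $\exp[\langle y,\xi(U)\rangle-\Psi(y)]$. Moreover,*
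$$\nabla\Psi(y)=\bar\xi\in\mathsf K,\qquad\nabla^2\Psi(y)=\mathrm{Cov}(\xi\mid y),\qquad\omega:=\zeta-\bar\xi=-\nabla\log p(y). \tag{5}$$
*For every $h\in C^1(\mathbb R^n,\mathbb R^n)$ with bounded derivative,*
$$\mathbb E\langle\omega,h(y)\rangle=\mathbb E[\operatorname{div}h(y)]. \tag{6}$$

*Proof.* By the Weyl integration formula (Anderson et al., 2010, Chapter 4), Lebesgue measure on $\mathsf S_n$ is the image of a constant multiple of $\mathcal J(y)\,\mathrm dy\,\mathrm dU$ under $(y,U)\mapsto U\mathrm{diag}(y)U^\top$. Since $\|Y-X\|^2=|y|^2-2\langle y,\xi(U)\rangle+\|X\|^2$, both densities follow.

The vector $\xi(U)$ is bounded, so we may differentiate $\Psi$ under the integral. This gives the formulas for $\nabla\Psi$ and $\nabla^2\Psi$, and shows that $\Psi$ is convex on $\mathbb R^n$ with bounded Hessian. Also, $\Psi$ is invariant under permutations. Monotonicity of $\nabla\Psi$, applied to $y$ and to $y$ with coordinates $i,j$ exchanged, yields $(\bar\xi_i-\bar\xi_j)(y_i-y_j)\ge0$. Thus $\bar\xi\in\mathsf K$. The last identity in (5) holds because $\zeta=y-\nabla\log\mathcal J$.

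Finally, $p$ is smooth up to $\partial\mathsf W$, vanishes there, and has Gaussian decay together with its gradient. Integration by parts gives (6). ∎

**Proposition 7.** *Inequality (4) holds.*

*Proof.* The vector $\hat\xi$ is the projection of $\zeta$ on the convex set $\mathsf K$, which contains $\bar\xi$. Hence $\langle\zeta-\hat\xi,\hat\xi-\bar\xi\rangle\ge0$, that is,
$$|\hat\xi-\bar\xi|^2\le\langle\omega,\hat\xi-\bar\xi\rangle=\langle\omega,\hat\xi-y\rangle+\langle\omega,y-\nabla\Psi(y)\rangle .$$
By (6) and (5), the last term has expectation $n-\mathbb E[\operatorname{tr}\nabla^2\Psi(y)]=n-\mathbb E|\xi-\bar\xi|^2$. As $\hat\xi$ is a function of $y$, we also have $\mathbb E|\hat\xi-\xi|^2=\mathbb E|\hat\xi-\bar\xi|^2+\mathbb E|\xi-\bar\xi|^2$. Adding the two relations gives (4). ∎

### 4.2 Control of the partial sums of $\omega$

Set $y_0=+\infty$ and $y_{n+1}=-\infty$. For $0\le k\le n$, let $\mathbf 1_k\in\mathbb R^n$ have its first $k$ entries equal to one and the others zero. Define
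$$g_k=y_k-y_{k+1},\qquad V_k=\sum_{1\le i\le k<j\le n}\frac1{(y_i-y_j)^2},\qquad\varepsilon=\min(1,g_1,\dots,g_{n-1}).$$
In particular $g_0=g_n=\infty$ and $V_0=V_n=0$. Let $\mathsf T=\{2^{-j}:j=0,1,2,\dots\}$.

**Lemma 8.** *There is a random variable $L\ge\log(n/\varepsilon)$, with $\mathbb E[L^2]\le C\log^2n$, for which the following holds almost surely. For all $k\ne l$ in $\{0,\dots,n\}$ and all $t\in\mathsf T$ with $2t\le\min(g_k,g_l)$,*
$$\langle\omega,\mathbf 1_k-\mathbf 1_l\rangle\le\frac{L+\log(1/t)}t+t\,(|k-l|+V_k+V_l). \tag{7}$$

*Proof.* Extend $p$ by zero outside $\mathsf W$. For every fixed $h\in\mathbb R^n$ we have $\mathbb E[p(y+h)/p(y)]\le1$. Therefore
$$S=1+\sum_{t\in\mathsf T}\sum_{k\ne l}t\,\frac{p(y+t(\mathbf 1_l-\mathbf 1_k))}{p(y)}$$
satisfies $\mathbb E S\le1+2n(n+1)$. Put $L=\log(nS/\varepsilon)$.

For $1\le k<n$ we have $\langle y-\zeta,\mathbf 1_k\rangle=\sum_{i\le k<j}(y_i-y_j)^{-1}\ge1/g_k$. Applying (6) to the constant field $\mathbf 1_k$ gives
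$$\textstyle\mathbb E[1/g_k]\le\mathbb E\langle y-\bar\xi,\mathbf 1_k\rangle=\mathbb E\sum_{i\le k}u_i^\top Zu_i\le\sqrt{kN}\le n^{3/2}.$$
So $\mathbb E[1/\varepsilon]\le1+n^{5/2}$. Markov's inequality for $S$ and for $1/\varepsilon$ gives $\mathbb P(L>s)\le Cn^3\exp[-s/2]$, whence $\mathbb E[L^2]\le C\log^2n$.

Now take $k,l,t$ as in the statement and $h=t(\mathbf 1_l-\mathbf 1_k)$. For $i<j$, the difference $h_i-h_j$ lies in $\{0,\pm t\}$. It vanishes unless $i\le k<j$ or $i\le l<j$, and in those cases $y_i-y_j\ge2t$. Hence $y+h\in\mathsf W$. We apply $\log(1+r)\ge r-r^2$, valid for $|r|\le1/2$, to each factor of $\mathcal J$, and use the convexity of $\Psi$. This gives
$$\log p(y+h)-\log p(y)\ge-\langle\omega,h\rangle-t^2(|k-l|/2+V_k+V_l).$$
The left-hand side is at most $\log(S/t)\le L+\log(1/t)$. Dividing by $t$ proves (7). ∎

### 4.3 Control of the level sets of $\hat\xi$

This section is deterministic and applies to any $y\in\mathsf W$. For a level $a\in\mathbb R$ different from all $y_i$ and all $\hat\xi_i$, define
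$$k(a)=\#\{i:\hat\xi_i>a\},\qquad l(a)=\#\{i:y_i>a\},\qquad\Phi(a)=\sum_{j=1}^n\frac1{|a-y_j|+\varepsilon}.$$
Let $\mathsf A$ be the set of such levels with $k(a)\ne l(a)$. On $\mathsf A$, the function $\Phi$ controls every geometric quantity in (7).

**Proposition 9.** *Let $a\in\mathsf A$, and write $k=k(a)$, $l=l(a)$ and $\Phi=\Phi(a)$. Then:*

*(a) $\Phi\ge1/12$ and $\min_j|a-y_j|\le2\sqrt n$;*

*(b) $\min(g_k,g_l)\ge1/(18\Phi)$;*

*(c) $|k-l|+V_k+V_l\le C\Phi^2\log n$.*

Fix $a\in\mathsf A$ and let $G(z)=\sum_j(z-y_j)^{-1}$. The map $s\mapsto s-G(s)$ increases from $-\infty$ to $+\infty$ on $(y_{k+1},y_k)$. So there is a unique $x$ in this interval with $x-G(x)=a$. Set
$$b=x-a=G(x),\qquad\kappa=-G'(x)=\sum_j(x-y_j)^{-2}.$$
For $\eta\ge0$, write $G_\eta=G(x+\mathrm i\eta)$ and $G'_\eta=G'(x+\mathrm i\eta)$, and define
$$Q_\eta=(G_\eta-b)^2-2\mathrm i\eta\,G_\eta+G'_\eta. \tag{8}$$
Note that $Q_0=-\kappa$ and $|G'_\eta|\le\kappa$. The next lemma compares the spectrum near $x$ at a fine scale $\eta$ with the spectrum at a coarse scale $\lambda$.

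**Lemma 10.** *For all $0<\eta<\lambda$,*
$$\kappa+\operatorname{Re}Q_\lambda\le0,\qquad\kappa+|Q_\eta|\le2|Q_\lambda|. \tag{9}$$

*Proof.* For every $j$, the vector $\hat\xi+\mathbf 1_j$ lies in $\mathsf K$, so $\langle\zeta-\hat\xi,\mathbf 1_j\rangle\le0$. Equality holds for $j=k$, because $\hat\xi-s\mathbf 1_k\in\mathsf K$ for small $s>0$. Therefore
$$\textstyle\sum_{i\le j}(\zeta_i-a)\le\sum_{i\le j}(\hat\xi_i-a)\le\sum_{i\le k}(\hat\xi_i-a)=\sum_{i\le k}(\zeta_i-a).$$
Thus $\nu_j=\sum_{i\le k}(\zeta_i-a)-\sum_{i\le j}(\zeta_i-a)$ is non-negative for $0\le j\le n$, and $\nu_k=0$. Let $\nu\ge0$ be the step function equal to $\nu_j$ on $(y_{j+1},y_j)$. It vanishes near $x$.

Let $\chi(r)=\lambda^2/(r^2+\lambda^2)$ and, for $0\le\eta<\lambda$,
$$\varphi_\eta(s)=\frac{\chi(s-x)}{s-x-\mathrm i\eta},\qquad I_\eta=\sum_i(\zeta_i-a)\varphi_\eta(y_i).$$
Since $\zeta_i-a=\nu_{i-1}-\nu_i$, summation by parts gives $I_\eta=-\int\nu\,\varphi_\eta'$. For $r=s-x\ne0$,
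$$|\varphi'_\eta(s)|\le\frac{|\chi'(r)|}{|r|}+\frac{\chi(r)}{r^2}=-\varphi_0'(s).$$
Hence
$$|I_\eta|\le I_0. \tag{10}$$

We now compute $I_\eta$. Let $P(z)=\sum_i(\zeta_i-a)/(y_i-z)$. Pairing the terms $(i,j)$ and $(j,i)$ in the definition of $\zeta$ gives
$$P(z)=\sum_i\frac{y_i-a}{y_i-z}+\sum_{i<j}\frac1{(z-y_i)(z-y_j)}=n-(z-a)G(z)+\frac{G(z)^2+G'(z)}2 .$$
So $2P(x+\mathrm i\eta)=Q_\eta+2n-b^2$. We also have the partial fraction identity
$$\frac{\chi(r)}{r-\mathrm i\eta}=\frac{\lambda^2}{\lambda^2-\eta^2}\Big[\frac1{r-\mathrm i\eta}-\operatorname{Re}\frac1{r-\mathrm i\lambda}-\frac{\mathrm i\eta}\lambda\operatorname{Im}\frac1{r-\mathrm i\lambda}\Big].$$
The real constant $2n-b^2$ cancels in this combination, and we get
$$2I_\eta=\frac{\lambda^2}{\lambda^2-\eta^2}\Big[Q_\eta-\operatorname{Re}Q_\lambda-\frac{\mathrm i\eta}\lambda\operatorname{Im}Q_\lambda\Big].$$
In particular $2I_0=-\kappa-\operatorname{Re}Q_\lambda$ and $2|I_\eta|\ge|Q_\eta|-|Q_\lambda|$. Both inequalities in (9) now follow from (10). ∎

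*Proof of Proposition 9.* Exactly $|k-l|\ge1$ eigenvalues lie between $a$ and $x$, so $b\neq0$. Let $\lambda_0=\max(1,|b|)$. For $\eta\ge\lambda_0$ we have $|a-y_j|+\varepsilon\le|x-y_j|+2\lambda_0\le3|x+\mathrm i\eta-y_j|$. Hence
$$|G_\eta|\le3\Phi,\qquad|G'_\eta|\le9\Phi^2\qquad(\eta\ge\lambda_0). \tag{11}$$

*Step 1: the distance from $a$ to $x$.* Let
$$\mu_\eta=-\operatorname{Im}G_\eta=\sum_j\frac\eta{(x-y_j)^2+\eta^2}.$$
The first inequality in (9), together with $|G'_\lambda|\le\kappa$, gives $(\operatorname{Re}G_\lambda-b)^2\le\mu_\lambda^2+2\lambda\mu_\lambda$ for every $\lambda>0$.

Take $\lambda=|b|$ and $\gamma=|G_{|b|}|$. If $|b|\ge\gamma$, we get $(|b|-\gamma)^2\le\gamma^2+2|b|\gamma$. So in all cases $|b|\le4\gamma$. As $\gamma\le n/|b|$, it follows that $|b|\le2\sqrt n$.

If $|b|\ge1$, then (11) gives $\lambda_0=|b|\le12\Phi$. If $|b|<1$, some eigenvalue is within distance $1$ of $a$, so $\Phi\ge1/2$. In both cases
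$$1\le\lambda_0\le12\Phi. \tag{12}$$
This proves (a). Each eigenvalue between $a$ and $x$ contributes at least $1/(2\lambda_0)$ to $\Phi$, so also $|k-l|\le24\Phi^2$.

*Step 2: the spectrum near $x$.* By (8), (11) and (12),
$$|Q_{\lambda_0}|\le(15^2+72+9)\Phi^2=306\Phi^2.$$
The first inequality in (9) gives $\kappa\le306\Phi^2$. Since $g_k^{-2}\le\kappa$, we obtain $g_k\ge1/(18\Phi)$.

For $0<\eta<\lambda_0$, the second inequality in (9) gives
$$|G_\eta-b|^2\le|Q_\eta|+\kappa+2\eta|G_\eta|\le612\Phi^2+24\Phi|G_\eta|.$$
As $|b|\le12\Phi$, this forces $|G_\eta|\le C\Phi$. With (11), we conclude that
$$\mu_\eta\le\min(C\Phi,n/\eta)\qquad\text{for all }\eta>0. \tag{13}$$

*Step 3: the bound on $V_k$.* We may assume $1\le k<n$. For $r,r'>0$,
$$\int_{r+r'}^\infty\frac\eta{r^2+\eta^2}\cdot\frac\eta{r'^2+\eta^2}\,\frac{\mathrm d\eta}\eta\ge\int_{r+r'}^\infty\frac{\mathrm d\eta}{4\eta^3}=\frac1{8(r+r')^2}.$$
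Apply this with $r=y_i-x$ and $r'=x-y_j$ for $i\le k<j$, noting that $r+r'\ge g_k$. The sums of the two kernels, over $i\le k$ and over $j>k$, add up to $\mu_\eta$. Their product is therefore at most $\mu_\eta^2/4$. By (13),
$$V_k\le2\int_{g_k}^\infty\mu_\eta^2\,\frac{\mathrm d\eta}\eta\le C\Phi^2\int_{1/(18\Phi)}^{n/\Phi}\frac{\mathrm d\eta}\eta+2n^2\int_{n/\Phi}^\infty\frac{\mathrm d\eta}{\eta^3}\le C\Phi^2\log n .$$

*Step 4: the bound on $V_l$.* If $i\le l<j$, then $y_j<a<y_i$ and $y_i-y_j\ge\varepsilon$. Hence
$$(|a-y_i|+\varepsilon)(|a-y_j|+\varepsilon)\le4(y_i-y_j)^2.$$
Splitting $\Phi=\Phi_++\Phi_-$ according to the side of $a$, we get $V_l\le4\Phi_+\Phi_-\le\Phi^2$. Since $g_l^{-2}\le V_l$, also $g_l\ge1/\Phi$. This completes (b) and (c). ∎

### 4.4 Control of $\langle\omega,\hat\xi-y\rangle$ and conclusion

We have $\hat\xi_i-y_i=\int(\mathbb 1\{\hat\xi_i>a\}-\mathbb 1\{y_i>a\})\,\mathrm da$, and both $\hat\xi$ and $y$ are non-increasing. Therefore
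$$\langle\omega,\hat\xi-y\rangle=\int_{\mathsf A}\langle\omega,\mathbf 1_{k(a)}-\mathbf 1_{l(a)}\rangle\,\mathrm da .$$

Fix $a\in\mathsf A$. By Proposition 9(a), there is $t\in\mathsf T$ with $36\Phi(a)\le1/t<72\Phi(a)$. By Proposition 9(b), this $t$ is admissible in Lemma 8. Since $\Phi(a)\le n/\varepsilon$ and $L\ge\log(n/\varepsilon)\ge\log2$, we have $\log(1/t)\le CL$. Then (7) and Proposition 9(c) give
$$\langle\omega,\mathbf 1_{k(a)}-\mathbf 1_{l(a)}\rangle\le CL\,\Phi(a).$$

By Proposition 9(a), the set $\mathsf A$ has Lebesgue measure at most $4n^{3/2}$. Among sets of this measure, the integral of $(|a-y_j|+\varepsilon)^{-1}$ is largest on the interval centered at $y_j$. Hence
$$\int_{\mathsf A}\Phi(a)\,\mathrm da\le2n\log(1+2n^{3/2}/\varepsilon)\le CnL .$$
We have shown that $\langle\omega,\hat\xi-y\rangle\le CnL^2$ almost surely. Proposition 7 and Lemma 8 give $\mathbb E|\hat\xi-\xi|^2\le Cn\log^2n$. By (2), this is Theorem 1. ∎

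## 5 Conclusion

We have shown that the minimax regret of eigenvalue shrinkage under additive Gaussian noise is $\sigma^2n$ up to a factor $O(\log^2n)$, and that Stein's isotonic rule attains this rate uniformly over all signals. We do not know whether the logarithms are needed, either for this rule or for the best one.

Our results assume a real symmetric matrix and a known noise level. Lemma 6 has counterparts for singular values and for Wishart matrices, the setting of Stein's original proposal. Extending Theorem 1 to those models would require a version of Proposition 9 that handles the boundary at zero. Non-Gaussian noise would need a different argument, since we use the exact density of the eigenvalues.

## A Organization of the appendix

Appendix B proves Theorem 4. Appendix C proves the lower bounds of Proposition 3. From Section 4, they use only Lemma 6.

## B Proof of Theorem 4

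By scaling, $\mathcal R(X,\sigma)/\sigma^2=R(1/\sigma)$, where $R(t)=\mathcal R(tX,1)$. We write $R$ in terms of an integral over spectra with a repeated eigenvalue, show that $R$ is non-decreasing, and compute its limit.

### B.1 A formula for the oracle risk

For $y\in\mathbb R^n$, let
$$f_t(y)=\int\exp[-\|U\mathrm{diag}(y)U^\top-tX\|^2/2]\,\mathrm dU .$$
This function is smooth and symmetric in $y$. It and its derivatives have Gaussian decay, locally uniformly in $t$. By Lemma 6 applied to $tX$, the eigenvalues of $tX+Z$ have density $c_n\mathcal Jf_t$ on $\mathsf W$, where $c_n$ depends only on $n$. The convexity of $\Psi$ gives
$$\nabla^2\log f_t\succeq-\mathrm{Id}\quad\text{on }\mathbb R^n. \tag{14}$$

In the eigenbasis of $tX+Z$, the off-diagonal parts of $tX$ and $Z$ are opposite, and the diagonal of $Z$ is $y-t\xi(U)$. Thus $R(t)=N-\mathbb E|y-t\xi(U)|^2$. Differentiating under the integral gives
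$$\Delta f_t/f_t=\mathbb E[\,|y-t\xi(U)|^2\mid y\,]-n.$$
Therefore
$$R(t)=\binom n2-c_n\int_{\mathsf W}\mathcal J\,\Delta f_t .$$

The polynomial $\mathcal J$ is harmonic, because $\Delta\mathcal J$ is antisymmetric and of smaller degree than $\mathcal J$. It is positive on $\mathsf W$ and zero on $\partial\mathsf W$. Green's identity then gives $\int_{\mathsf W}\mathcal J\Delta f_t=\int_{\partial\mathsf W}|\nabla\mathcal J|f_t$.

Let $\mathsf H=\{y_1=y_2\}$ and let $w$ be the polynomial $\mathcal J/(y_1-y_2)$, so that $|\nabla\mathcal J|=\sqrt2|w|$ on $\mathsf H$. The boundaries of the $n!$ permuted copies of $\mathsf W$ cover each hyperplane $\{y_i=y_j\}$ twice, up to null sets. By symmetry, there is $c'_n>0$ such that
$$R(t)=\binom n2-c_n'\,\Theta(t),\qquad\Theta(t)=\int_{\mathsf H}|w|\,f_t. \tag{15}$$

### B.2 Monotonicity

A direct computation shows that $F_t(Y)=\exp[-\|Y-tX\|^2/2]$ satisfies
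$$-t\,\partial_tF_t=\Delta F_t+\langle Y,\nabla F_t\rangle+NF_t\quad\text{on }\mathsf S_n.$$
This equation is preserved by averaging over orthogonal conjugations. On invariant functions, the Laplacian of $\mathsf S_n$ acts as $f\mapsto\mathcal J^{-1}\operatorname{div}(\mathcal J\nabla f)$. So, wherever the $y_i$ are distinct,
$$-t\,\partial_tf_t=\Delta f_t+\frac{\partial_1f_t-\partial_2f_t}{y_1-y_2}+\langle\nabla\log|w|,\nabla f_t\rangle+\langle y,\nabla f_t\rangle+Nf_t .$$

Let $\partial_\perp=(\partial_1-\partial_2)/\sqrt2$. Since $f_t$ is even across $\mathsf H$, we have $\partial_\perp f_t=0$ on $\mathsf H$, and the quotient above tends to $\partial_\perp^2f_t$ there. At points of $\mathsf H$ with $w\ne0$, we obtain
$$-t\,|w|\,\partial_tf_t=\operatorname{div}_{\mathsf H}(|w|\nabla_{\mathsf H}f_t)+|w|\big(\langle y,\nabla_{\mathsf H}f_t\rangle+Nf_t+2\,\partial_\perp^2f_t\big).$$

We integrate over $\mathsf H$. The divergence term contributes zero, as $|w|$ is locally Lipschitz with polynomial growth. The weight $|w|$ is homogeneous of degree $\binom n2-1$ and $\dim\mathsf H=n-1$, so
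$$\int_{\mathsf H}|w|\langle y,\nabla_{\mathsf H}f_t\rangle=-(N-2)\Theta(t).$$
On $\mathsf H$ we also have $\partial_\perp^2f_t=f_t\,\partial_\perp^2\log f_t$. It follows that
$$-t\,\Theta'(t)=2\int_{\mathsf H}|w|\,f_t\,(1+\partial_\perp^2\log f_t).$$
This is non-negative by (14). By (15), $R$ is non-decreasing.

### B.3 The limit of small noise

Let $\Pi$ be the orthogonal projection of $\mathsf S_n$ on the tangent space at $X$ of the orbit of $X$. It keeps the blocks between distinct eigenspaces of $X$, and $\mathbb E\|\Pi Z\|^2=\mathrm d(X)$.

By the Hoffman–Wielandt inequality, $\pi(Y)=\sum_i\theta_iu_iu_i^\top$ is a nearest point to $Y$ on the orbit. Hence $\|\pi(Y)-X\|\le2\sigma\|Z\|$. The orbit is a compact smooth manifold, so $\pi$ is differentiable at $X$ with differential $\Pi$. By (2), $\|X^\star-X\|\le\|\pi(Y)-X\|$. Dominated convergence gives
$$\limsup_{\sigma\to0}\mathcal R(X,\sigma)/\sigma^2\le\mathrm d(X).$$

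Conversely,
$$\textstyle\|X^\star-X\|^2/\sigma^2=\sum_{i\ne j}(u_i^\top Zu_j)^2\ge\sum_{i,j:\,\theta_i\ne\theta_j}(u_i^\top Zu_j)^2 .$$
As $\sigma\to0$, the spectral projectors of $Y$ associated with the groups of equal $\theta_i$ converge to those of $X$. The right-hand side thus tends to $\|\Pi Z\|^2$, and Fatou's lemma gives the matching lower limit. ∎

## C Proof of Proposition 3

We again take $\sigma=1$.

**Part (a).** The minimax risk for an unrestricted Gaussian mean in dimension $N$ is $N$. By Theorem 4, $\mathcal R(X,1)\le\binom n2$ for all $X$. The worst-case regret is therefore at least $N-\binom n2=n$.

**Part (b).** An equivariant estimator has regret $\mathbb E|v(y)-\xi|^2\ge\mathbb E|\xi-\bar\xi|^2$. We bound this variance from below by integrating by parts on the orthogonal group.

Let $m_{ij}=u_i^\top Xu_j$. For $i\ne j$, let $\partial_{ij}$ be the derivative along the rotation of columns $i$ and $j$ of $U$, so that $\partial_{ij}u_i=u_j$ and $\partial_{ij}u_j=-u_i$. Then
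$$\partial_{ij}m_{ij}=\xi_j-\xi_i,\qquad\partial_{ij}\langle y,\xi(U)\rangle=2(y_i-y_j)m_{ij}.$$
Put $D_i=\sum_{j\ne i}m_{ij}\partial_{ij}$. By Lemma 6 and the invariance of the Haar measure, every smooth function $F$ of $U$ satisfies
$$\mathbb E[D_iF\mid y]=\mathbb E[FT_i\mid y], \tag{16}$$
where
$$T_i=\sum_{j\ne i}\big[\xi_i-\xi_j-2(y_i-y_j)m_{ij}^2\big]=n\xi_i-\operatorname{tr}X-2u_i^\top X(y_i\mathrm{Id}-Y)Xu_i .$$

Let $q_i=\sum_{j\ne i}m_{ij}u_j$, so that $|q_i|\le\|X\|_{\rm op}$ and $\sum_i|q_i|^2=\|X^\star-X\|^2$. We have $D_iU=A_iU$, where $A_i=q_iu_i^\top-u_iq_i^\top$ has operator norm $|q_i|$. Consequently
$$D_iu_i=q_i,\qquad D_i\xi_i=2|q_i|^2,\qquad D_iY=A_iY-YA_i .$$

Taking $F=\xi_i-\bar\xi_i$ in (16) and summing over $i$ gives
$$\textstyle2\,\mathcal R(X,1)=\sum_i\mathbb E[(\xi_i-\bar\xi_i)T_i].$$
Next take $F=T_i$. Since $\mathbb E\|Y\|_{\rm op}\le(B+2)\sqrt n\le3B\sqrt n$, we get
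$$\mathbb E[T_i^2]=\mathbb E[D_iT_i]\le2n\|X\|_{\rm op}^2+12\|X\|_{\rm op}^3\,\mathbb E\|Y\|_{\rm op}\le38B^4n^2 .$$
The Cauchy–Schwarz inequality now yields
$$4\,\mathcal R(X,1)^2\le38B^4n^3\,\mathbb E|\xi-\bar\xi|^2,$$
which proves (b). ∎
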